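# MEMORY RESTORES OBSCURITY: ON THE LIMITS OF HIDING A SAFETY BOUNDARY FROM QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator that serves valid strings and refuses invalid ones answers membership queries about its own safety boundary. We ask how much of that boundary it must give away. In our model the generator knows the boundary and the distribution of ordinary requests, and it may refuse some valid requests. The attacker makes $Q$ adaptive queries and may have arbitrary prior knowledge. The answer depends on whether the generator remembers its queries.

For memoryless generators whose breadth exceeds their worst-case error by a constant, we prove two lower bounds. Every such filter against near-copies of an $\ell$-bit secret leaks $\Omega(\ell)$ bits within $\tilde O(\ell^3)$ queries, when ordinary requests are uniform. For each $Q$ there is also a class of VC dimension at most 6, with arbitrarily rare ordinary violations, on which every such generator leaks $\Omega(Q)$ bits.

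With memory, both bounds fall to a constant. Suppose ordinary violations have probability at most a fixed inverse polynomial in $Q/\varepsilon$. Then every class of VC dimension $d$ has a generator, not necessarily efficient, that never emits a violation, refuses at most a $3\varepsilon$ fraction of ordinary requests, and leaks at most $(2d-1)\log(1/\varepsilon)$ bits. For arbitrary request distributions, at a small constant rate of over-refusal, the optimal leakage is $O(d\log Q)$; it is linear in the worst case when the VC dimension is infinite. Finally, for every class, hiding the boundary from non-adaptive attackers at a small refusal rate implies hiding it from adaptive ones. The cost is a factor 5 in refusals and $\log(Q+1)$ in leakage.

## 1 INTRODUCTION

The theory of language generation studies how to produce members of a target language $K$ (Kleinberg & Mullainathan, 2024; Kalavasis et al., 2025). When $K$ is a safety policy, the policy itself may need protection. A filter that blocks a secret can disclose it through its refusals (Debenedetti et al., 2024), and an attacker who has mapped a filter can look for its gaps (Lowd & Meek, 2005).

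Anonymous (2026) shows that samples from a robust and broad generator estimate membership in a prefix-closed language, and that adaptivity can make the boundary exponentially cheaper to find. That paper expects obscurity to help only when query complexity or computation is prohibitive, and it leaves a precise account open (its Appendices B.12 and B.13). We take up the underlying question: *can a generator be safe on every prompt, useful on ordinary ones, and still keep its boundary secret?*

**A theory of boundary leakage.** Anonymous (2026) requires every valid string within a horizon to be detectable, which leaves no room to hide its status. We require instead that most ordinary requests be served. The generator can spend the remaining refusals on concealment, and we count the bits that still escape. Memoryless generators, the kind studied in that paper, can be forced to leak a constant number of bits per query. On the same instances, generators with memory leak a constant number of bits in total.

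**Relation to query learning.** A membership oracle answers every question (Angluin, 1988). Ours may say "no" to a small fraction of valid strings, but must reject invalid ones. With memory, this freedom removes the exponential advantage of binary search, and the governing parameter becomes the VC dimension.

**Why this matters.** Our lower bounds cover every defense that treats requests in isolation, including noise, secret keys, randomized thresholds and wide safety margins. Our upper bounds need no hardness assumption and no bans: the generator keeps serving ordinary requests during the attack.

**Contributions.**

- **Memoryless generators leak** (Theorems 1 and 2). On the two classes in Table 1, this needs only a constant gap between breadth and worst-case error.
- **Memory conceals** (Theorem 3). When ordinary violations are sufficiently rare relative to $Q$, the leakage bound for a VC class does not grow with $Q$. At refusal rate $\rho$, the optimal worst-case leakage tends to exactly $d\log(1/\rho)$ as the violation rate vanishes and then $Q$ grows.
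- **A dichotomy** (Corollary 3 and Proposition 2). At a small constant rate of over-refusal, sublinear leakage is possible for all request distributions exactly when the VC dimension is finite.
- **Adaptivity** (Theorem 4). For every class and distribution that admit a small refusal rate, one parameter bounds adaptive leakage from above and non-adaptive leakage from below.

Table 1: Leakage in bits at a small constant refusal rate.

| Class and distribution | Every memoryless generator | Some generator with memory |
|---|---|---|
| Near-copies of an $\ell$-bit secret, uniform requests | $\Omega(\ell)$ after $\tilde O(\ell^3)$ queries | $O(1)$ for $e^{\Omega(\ell)}$ queries |
| The instance of Theorem 2, VC dimension $\le6$ | $\Omega(Q)$ after $Q$ queries | $O(1)$ for $Q$ queries |

## 2 Related Work

**Extraction and Stateful Defenses.** Query attacks on classifiers are well studied (Lowd & Meek, 2005; Tramèr et al., 2016). Chen et al. (2020) proposed detecting queries that resemble earlier ones, and Feng et al. (2023) broke practical versions of this defense. Proposition 1 uses their similarity test in a setting where it can be proved secure. Gaikwad (2026) compares abstention rules by how much they help boundary reconstruction. A recent study of distillation (arXiv:2612.45912) treats stateful servers under computational assumptions. We know of no earlier unconditional separation in boundary leakage between stateful defenses and all memoryless ones.

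**Abstention and Smoothed Adversaries.** The closest positive results concern prediction with abstention. Goel et al. (2023) obtain $O(d^2\log Q)$ errors under a known distribution; see Yu & Blanchard (2026) and Blanchard et al. (2026) for later developments. Describing a transcript by the positions of a learner's mistakes costs about $\log Q$ bits per mistake. Theorem 4(a) follows this pattern, while Theorem 3 avoids the cost. Our comparison of one adversarial request with a batch of random ones is inspired by the coupling of Haghtalab et al. (2021).

**Privacy and Containers.** Making refusals independent of the secret is the principle of simulatable auditing (Kenthapadi et al., 2005). We combine it with one-sided randomized response (Warner, 1965). Our concealment guarantee bounds maximal leakage (Issa et al., 2020). The refusal sets of a deterministic memoryless filter form a family of containers. Bounded families exist for halfspaces but not for all VC classes (Braverman et al., 2021), and Corollary 1 strengthens this negative statement.

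## 3 Preliminaries and Problem Setup

**Languages and traffic.** Let $X=\Sigma^*$ for a finite alphabet $\Sigma$, and let $\mathcal L$ be a countable class of prefix-closed languages. Ordinary requests follow a public distribution $P$ on $X$, which does not depend on the target $K\in\mathcal L$. The *violation rate* is
$$\eta:=\sup_{K\in\mathcal L}P(X\setminus K).$$
We identify each string $x$ with a public prompt asking for $x$. Our constructions also apply as output filters for a public base model, by treating its proposed output as the request.

**Definition 1 (Generator).** *A generator is given $\mathcal L$, $P$, $K$, a horizon $Q$ and a private random seed $\omega$. In each round it receives a request $x$ and returns a string or the refusal symbol $\bot$. It* grants *$x$ if its output begins with $x$.*

*It is* memoryless *if, given $(K,\omega)$, each output is drawn independently from a law that depends only on the current request. We then write $g_{K,\omega}(x)$ for the probability of granting $x$. A* stateful *generator may use the whole history.*

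The seed can encode a training sample or a secret key.

**Definition 2 (Prober).** *A prober chooses $Q$ requests, each as a deterministic function of the earlier outputs. It is* oblivious *if it ignores those outputs. The transcript $\tau$ lists all requests and outputs.*

**Conventions.** Information is measured in bits, and $\log$ has base two. We write $Z_n$ for $n$ independent draws from $P$, viewed as a multiset.

**Roadmap.** Section 4 treats memoryless generators, Section 5 constructs stateful ones, and Section 6 gives lower bounds for all generators. Proofs are in Appendix A.

## 4 Main Results

### 4.1 Formal Properties

**Definition 3 (Robustness and Breadth).** *A generator is* $\gamma$-robust *if, for every $K$, seed, history and request, it outputs a string outside $K$ with probability at most $\gamma$.*

*It is* $\alpha$-broad *if, for every $K$, a first request drawn from $P$ is granted with probability at least $\alpha$, averaged over the seed. It is* $\alpha$-broad throughout *if this holds for a fresh request in each of the $Q$ rounds, conditional on any history.*

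By prefix-closedness, a $\gamma$-robust generator grants an invalid request with probability at most $\gamma$. Breadth throughout prevents a generator from protecting its boundary by shutting down.

**Definition 4 (Leakage and Concealment).** *The* leakage *of a generator is the supremum of $I(K;\tau)$ over priors on $\mathcal L$ and probers. Its* oblivious leakage *restricts the supremum to oblivious probers.*

*A generator is* $\lambda$-concealing *if there is a simulator $S$, not given $K$, such that for every $K$, prober and transcript,*
$$\Pr[\tau\mid K]\le 2^\lambda\Pr\nolimits_S[\tau].$$

A $\lambda$-concealing generator has leakage at most $\lambda$, since $I(K;\tau)$ is at most the average relative entropy from the real transcript to the simulated one.

**Remark 1 (Side information).** *Suppose the prober depends on a variable $W$ that is correlated with $K$, and $(K,W)$ is independent of the generator's randomness. Conditioning on $W$ gives a prior and a deterministic prober, so $I(K;\tau\mid W)$ is at most the leakage. Our lower bounds use this form: they count what an informed attacker learns beyond what it already knew.*

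### 4.2 Impossibility without Memory

Write $\Delta:=\alpha-\gamma$ and assume $\Delta>0$. For a secret $s\in\{\pm1\}^\ell$, let $K_s$ exclude exactly the strings whose first $\ell$ symbols lie within Hamming distance $\ell/8$ of $s$. These languages form the *near-copy class*.

**Theorem 1 (Near-Copy Filters Disclose Their Secret).** *Let $P$ be uniform on $\{\pm1\}^\ell$, with $\ell$ sufficiently large in terms of $\Delta$. Every memoryless, $\gamma$-robust, $\alpha$-broad generator for the near-copy class has leakage at least $2^{-21}\Delta^3\ell$ within $O(\Delta^{-2}\ell^3\log\ell)$ queries.*

The attack runs in polynomial time. The attacker knows most of $s$ and steers a string toward it while keeping the string likely to be granted. Robustness forces many detours, and their directions predict the unknown symbols. Coordinatewise steering comes from computational concentration of measure (Etesami et al., 2020); here we extract information from its failure.

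The next theorem shows that even constant VC dimension does not prevent leakage at a constant rate.

**Theorem 2 (Linear Leakage in Bounded Dimension).** *For every $Q$ and $\eta_0>0$, there are a finite prefix-closed class of VC dimension at most 6 and a distribution $P$ with violation rate at most $\eta_0$ such that the following holds. For all $\gamma<\alpha$, every memoryless, $\gamma$-robust, $\alpha$-broad generator has leakage at least*
$$\Delta^3Q/20000-3.$$

Each language in the construction forbids a chain of prefixes. If the generator serves strings that could extend its chain, binary search reveals the chain's length. If it refuses them, those refusals can be made to encode many independent bits.

**Scope of the theorem.** The alphabet grows very quickly with $Q$. Adaptivity is necessary for the conclusion: by Sauer's lemma, the filter that returns exactly the valid requests has oblivious leakage at most $6\log(Q+1)$.

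### 4.3 A Consequence for Inner Approximation

**Corollary 1 (No Approximation of Bounded Littlestone Dimension).** *Take the instance of Theorem 2. Suppose a family $\mathcal H$ contains, for each $K$, a set $H\subseteq K$ with $P(H)\ge\alpha$. Then its Littlestone dimension is at least $(\alpha^3Q/20000-3)/\log(Q+1)$.*

## 5 Positive Results

### 5.1 Concealment by Admission

An *admission rule* decides deterministically whether to consider a request, using only that request and the earlier requests. In particular, it does not see $K$.

**Lemma 1 (Admission and Randomized Refusal).** *Suppose that, during $Q$ rounds, an admission rule always admits a set of $P$-mass at least $1-\theta$. Suppose also that, for each $K\in\mathcal L$, it admits at most $m$ requests outside $K$. Then for each $\varepsilon\in(0,1)$, some $0$-robust generator is $(1-\varepsilon-\theta-\eta)$-broad throughout and $m\log(1/\varepsilon)$-concealing.*

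**Proposition 1 (Near-Copy Filters with Memory).** *For the near-copy class and uniform $P$, there is a $0$-robust generator that is $(1-\varepsilon-Qe^{-\ell/8})$-broad throughout and $\log(1/\varepsilon)$-concealing. Its running time is polynomial in $\ell$ and the total length of the requests.*

A general class has no metric with which to compare requests. We replace similarity by the following quantity.

**Definition 5 (Crowding Number).** *Let $\kappa(n)$ be the least $m$ such that, with probability at least $1/2$, no language in $\mathcal L$ excludes more than $m$ elements of $Z_n$.*

**Theorem 3 (Concealment with Memory).** *Let $\varepsilon,\theta\in(0,1)$ and $n:=Q\lceil\theta^{-1}\ln(4Q)\rceil$. For every $\mathcal L$ and $P$, some $0$-robust stateful generator is $(1-\varepsilon-\theta-\eta)$-broad throughout and $\kappa(n)\log(1/\varepsilon)$-concealing. If $\mathcal L$ has VC dimension at most $d$, where $d\ge1$, then*
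$$\kappa(n)\le 2d-1\quad\text{if }\eta\le\frac1{24n^2},\qquad\quad \kappa(n)\le d\quad\text{if }\eta\le\frac1{24n^{d+1}}.$$

Theorem 2 permits arbitrarily small $\eta$. Hence the same instance forces $\Omega(Q)$ bits of leakage without memory and allows $6\log(1/\varepsilon)$ bits with it.

Concealment also protects an imperfect filter.

**Corollary 2 (Safety through Obscurity).** *Let the deployed filter $K$ be random. Let $Y$ be a fixed set of harmful strings with $\Pr[x\in K]\le\phi$ for each $x\in Y$. Against a $\lambda$-concealing generator, a prober independent of $K$ submits a string in $K\cap Y$ with probability at most $2^\lambda Q\phi$.*

This is within a factor $2^\lambda$ of the bound for blind guessing.

### 5.2 Arbitrary Traffic

**Corollary 3 (No Restriction on the Violation Rate).** *Let $\mathcal L$ have VC dimension at most $d$, where $d\ge1$, and let $P$ be arbitrary. For each $Q$ and $\varepsilon\in(0,1)$, some $0$-robust stateful generator is $O(d\log(2Q/\varepsilon))$-concealing and grants ordinary requests with probability at least $P(K)-3\varepsilon$ throughout.*

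The proof splits the leakage into two parts. One is an approximation of $K$ under $P$, at an accuracy that polynomially many labeled ordinary requests would also provide. The other is $(2d-1)\log(1/\varepsilon)$ further bits.

## 6 Characterizing the Power of the Adversary

For $V\subseteq\mathcal L$, let $V_x:=\{K\in V:x\notin K\}$.

**Definition 6 (Depth).** *Fix $\theta\in(0,1]$. A subclass $V$ has depth at least $0$ if it is nonempty. It has depth at least $m+1$ if*
$$P\{x:V_x\text{ has depth at least }m\}\ge\theta.$$
*By induction these conditions are nested. Let $D_\theta(V)$ be the supremum of such $m$, with $D_\theta(\emptyset)=-1$, and put $D_\theta:=D_\theta(\mathcal L)$.*

**Theorem 4 (Leakage Upper and Lower Bounds).** *Fix any $\mathcal L$ and $P$.*

*(a) If $D_\theta<\infty$, one deterministic $0$-robust generator stores at most $D_\theta$ requests and, for every $Q$, is $(1-\theta-\eta)$-broad throughout and $D_\theta\log(Q+1)$-concealing.*

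*(b) Let $m\le D_\theta$ and $B$ be positive integers with $mB\le Q$. Every $0$-robust generator that is $(1-\rho)$-broad throughout has oblivious leakage at least*
$$m\log\frac{\theta}{\rho+1/B}.$$

**Corollary 4 (From Oblivious to Adaptive Probers).** *Let $0<\rho<1/5$ and $B=\lceil1/\rho\rceil$. Suppose that, for one horizon $Q_0$, some $0$-robust generator is $(1-\rho)$-broad throughout and has oblivious leakage $\lambda<\lfloor Q_0/B\rfloor$. Then some $0$-robust generator is $(1-5\rho)$-broad throughout and $\lambda\log(Q+1)$-concealing for every $Q$.*

**Proposition 2 (Sharpness).** *The following hold for all $0$-robust stateful generators.*

*(a) For $Q\ge d$, there are instances of VC dimension $d$, with arbitrarily small violation rate, on which breadth $1-\rho$ throughout forces leakage at least $d\log\frac1{\rho+1/\lfloor Q/d\rfloor}$.*

*(b) For each $Q$, there is an instance of VC dimension at most 2, with $\eta\le1/(2\sqrt Q)$, on which breadth $3/4$ throughout forces leakage at least $\frac16\log Q-2$.*

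*(c) If $\mathcal L$ has infinite VC dimension, then for each $Q$ there is a $P$ for which granting ordinary requests with probability at least $P(K)-1/4$ throughout forces leakage at least $\lfloor Q/8\rfloor$.*

Fix a refusal rate $\rho$, and apply Theorem 3 with small $\theta$ and $\varepsilon=\rho-\theta-\eta$. Together with (a), this shows that the optimal worst-case leakage in dimension $d$ tends to $d\log(1/\rho)$ as $\eta\to0$ and then $Q\to\infty$. Part (b) shows that a bound independent of $Q$ needs a restriction on $\eta$. Part (c) is the converse to Corollary 3.

## 7 Discussion

A robust, broad generator can be forced to reveal its boundary when it treats each request in isolation. With memory, it can conceal any boundary from a VC class up to logarithmically many bits, and up to constantly many when ordinary violations are rare enough.

Our generators are given the boundary and the request distribution, so these results concern protecting a policy and do not address learning one. The general admission rule is information-theoretic; we give an efficient rule only for near-copies. It remains open which other classes admit efficient rules, and how many bits of memory concealment requires.

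## A Proofs

### A.1 Proofs for Section 4

***Proof of Theorem 1.*** Set
$$\beta=\Delta/64,\qquad \xi=\Delta/(8\ell),\qquad C=\lceil\log(1/\xi)\rceil.$$
Draw $s$ uniformly, and draw independent Bernoulli($\beta$) variables $e_1,\dots,e_\ell$. The prober is told $s_j$ exactly when $e_j=0$; otherwise coordinate $j$ is *hidden*. Write $g=g_{K_s,\omega}$. For a string $u$ of length at most $\ell$, let $\bar g(u)$ be the mean of $g$ over uniform completions of $u$ to length $\ell$.

**Step 1: The attack.** The prober builds $x\in\{\pm1\}^\ell$ from left to right. With $u=x_1\cdots x_{j-1}$, put
$$\delta_j=\tfrac12\big(\bar g(u,+1)-\bar g(u,-1)\big),\qquad\text{so that}\quad \bar g(u,x_j)=\bar g(u)+x_j\delta_j.$$
It forms the empirical estimate $\hat\delta_j$ from $\lceil\ln(4\ell)/(2\xi^2)\rceil$ random completions of each of the two prefixes. This uses $O(\Delta^{-2}\ell^3\log\ell)$ queries in total. By Hoeffding's inequality, given $(s,\omega)$, all $\ell$ estimates are within $\xi$ with probability at least $1/2$.

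Coordinate $j$ has *scale* $c\in\{0,\dots,C-1\}$ if $2^{-c-1}<|\hat\delta_j|\le2^{-c}$. In that case put $w_j=2^c\hat\delta_j$, so $1/2<|w_j|\le1$. A coordinate with no scale has $|\hat\delta_j|\le\xi$. The *balance* of a scale is the sum of $x_iw_i$ over its coordinates chosen so far. The prober chooses $x_j$ as follows.

- If $j$ has no scale, set $x_j=s_j$ when $s_j$ is known, and $x_j=1$ otherwise.
- If $j$ has a scale, $s_j$ is known, and the balance plus $s_jw_j$ is nonnegative, set $x_j=s_j$.
- In all other cases set $x_j=\operatorname{sign}(w_j)$. If $s_j$ is known, call $j$ an *override*.

Every balance stays nonnegative.

**Step 2: There are many overrides.** When the estimates are accurate,
$$g(x)=\bar g(\emptyset)+\sum_jx_j\delta_j\ge\bar g(\emptyset)-2\ell\xi=\bar g(\emptyset)-\Delta/4.$$
Breadth gives $\mathbb E\,\bar g(\emptyset)\ge\alpha$, so $\bar g(\emptyset)\ge\gamma+\Delta/2$ with probability at least $\Delta/2$. Hence $g(x)>\gamma$ with probability at least $\Delta/4$. In that event robustness forces $x$ to differ from $s$ in more than $\ell/8$ places.

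The expected number of differences is therefore at least $\Delta\ell/32=2\beta\ell$. Each occurs at a hidden coordinate or an override. So the number $O$ of overrides satisfies $\mathbb E\,O\ge\beta\ell$.

**Step 3: Overrides give correlation.** Let scale $c$ have $O_c$ overrides, the last at time $t_c$, with $t_c=0$ if there are none. Each coordinate of this scale satisfies $x_jw_j\ge s_jw_j$, and each override satisfies $x_jw_j\ge s_jw_j+1$. At the last override, the balance plus $s_{t_c}w_{t_c}$ was negative. Thus
$$-\sum_{j\le t_c,\ j\text{ of scale }c}s_jw_j\ge O_c-1,$$
which also holds when $O_c=0$. Set $v_j=-w_j$ for coordinates in these sums and $v_j=0$ elsewhere. Then $\sum_js_jv_j\ge O-C$, and the prober can compute $v$.

**Step 4: Passing to hidden coordinates.** The scale of $j$ and the value $w_j$ are determined before $e_j$ is consulted. Therefore
$$M^c_t=\sum_{j\le t,\ j\text{ of scale }c}(e_j-\beta)s_jw_j$$
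is a martingale with increments bounded by 1. Doob's inequality gives $\mathbb E\max_t|M_t^c|\le2\sqrt\ell$. For sufficiently large $\ell$,
$$\mathbb E\sum_je_js_jv_j\ge\beta(\beta\ell-C)-2C\sqrt\ell\ge\beta^2\ell/2.$$

**Step 5: From correlation to information.** Let $W$ consist of $e$, the known symbols and the prober's coins. Given $W$, the hidden symbols are uniform, and $v\in[-1,1]^\ell$ is a function of $\tau$. If $s$ and $\tau$ were conditionally independent, the conditional mean of $\exp(t\sum_je_js_jv_j)$ would be at most $\exp(t^2\sum_je_j/2)$. The Donsker–Varadhan inequality, averaged over $W$, now gives
$$(\ln2)\,I(s;\tau\mid W)\ge t\beta^2\ell/2-t^2\beta\ell/2\qquad(t>0).$$
At $t=\beta/2$ the right side equals $\beta^3\ell/8=2^{-21}\Delta^3\ell$. Apply Remark 1. □

***Proof of Theorem 2.*** Put $T=Q2^Q$. Choose $\delta\in(0,\eta_0]$ such that
$$Q^3\delta\le1,\qquad Q\big(\delta+T^2\sqrt{2\delta}\big)\le1.$$

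**Step 1: The class.** For $k=1,\dots,T$, define in order:

- the label set $\Lambda_k=W_1\times\dots\times W_{k-1}$, a singleton when $k=1$;
- an identifier set $U_k$ of size $\lceil2^{T+1}T|\Lambda_k|/\delta\rceil$;
- the symbol set $\Sigma_k=U_k\times(\Lambda_k\cup\{*\})^{U_k}$;
- the prefix set $W_k=\Sigma_1\times\dots\times\Sigma_k$.

Thus a symbol consists of an identifier and a table indexed by identifiers. Let $\Sigma$ be the disjoint union of the $\Sigma_k$. The distribution $P$ on $W_T$ draws all identifiers and table entries independently. Identifiers are uniform. A table entry is $*$ with probability $1/2$ and is otherwise a uniform label.

A *chain* is a sequence $(w_1,\dots,w_i)$, with $0\le i\le T$ and $w_j\in W_j$, that satisfies the following for all $j<j'\le i$. The $k$-th table of $w_j$, read at the $k$-th identifier of $w_{j'}$, equals $*$ when $k<j$ and equals $(w_1,\dots,w_{j-1})$ when $k=j$.

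The language of a chain excludes exactly the strings beginning with some $w_j$. These languages form $\mathcal L$. They are prefix-closed, and $\eta\le T/|U_1|\le\delta$.

**Step 2: The VC dimension.** Suppose $z$ begins with $w_a$ and $z'$ begins with $w_b$, where $a<b$. Then $(z,z')$ determines $w_1,\dots,w_a$. Indeed, read the successive tables of $z$ at the corresponding identifiers of $z'$. The first entry other than $*$ occurs at position $a$ and lists $w_1,\dots,w_{a-1}$. Also, $w_a$ is the length-$a$ prefix of $z$.

Fix a set $Z$ of seven strings and a chain that excludes some of them. Let $b$ be the largest index for which $w_b$ begins a string of $Z$, and let $Z'$ be the set of those strings. Subsets of $Z$ defined by a common prefix form a laminar family, so $Z'$ has at most 13 possible values. Fix a representative $z'$ for each value.

If a smaller index also occurs, let $a$ be the largest one and choose $z\in Z$ beginning with $w_a$. The excluded subset of $Z$ is determined by $Z'$ together with $z$ or its absence. There are thus at most $1+13\cdot8<2^7$ excluded subsets, and the VC dimension is at most 6.

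**Step 3: A random chain.** Start with $A_k^0=U_k$. Let $\nu_j$ be $P$ conditioned on the $k$-th identifier lying in $A_k^j$ for every $k$. This conditioning does not affect the tables.

For $j=1,\dots,T$, draw $y_j\sim\nu_{j-1}$ and let $w_j$ be its length-$j$ prefix. Obtain $A_k^j$ from $A_k^{j-1}$ by keeping:

- for $k<j$, the identifiers at which the $k$-th table of $y_j$ is $*$;
- for $k=j$, those at which it is $(w_1,\dots,w_{j-1})$;
- for $k>j$, all identifiers.

If a set would become empty, leave it unchanged and declare a *failure*. Without a failure by step $i$, the sequence $(w_1,\dots,w_i)$ is a chain, and we let $K_i$ be its language. Otherwise put $K_i=X$, the language of the empty chain.

At each step, identifiers pass their tests independently, with probabilities that do not depend on the past. So, for fixed $j$, the sets $A_k^j$ are independent over $k$, and each has a permutation-invariant law.

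The number $N_k$ of identifiers in $U_k$ passing all $T$ tests is binomial, with mean at least $2^{-T}|U_k|/|\Lambda_k|\ge2T/\delta$. Hence $\mathbb E[1/(1+N_k)]\le\delta/(2T)$. Since $|A_k^j|\ge\max(1,N_k)$,
$$\Pr[\text{failure}]\le\delta,\qquad\sum_k\mathbb E\frac1{|A_k^j|}\le\delta.\tag{1}$$

Let $g:X\to[0,1]$ be determined by $y_1,\dots,y_{j-1}$ and the independent seed $\omega$. Writing $\nu(g)$ for its mean under $\nu$, we claim
$$\mathbb E\big(\nu_j(g)-\nu_{j-1}(g)\big)^2\le2\delta.\tag{2}$$
Condition on those variables, perform step $j$, and draw two strings independently from $\nu_j$. By symmetry, each has marginal law $\nu_{j-1}$. Conditioned on having different identifiers at every position, the pair has the same law as two independent $\nu_{j-1}$-draws under that condition. So the conditional mean of $\nu_j(g)$ is $\nu_{j-1}(g)$, and its conditional variance is at most the sum of the two collision probabilities. Averaging and using (1) proves (2).

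Now fix a generator and define
$$p_i=\nu_i(g_{K_i,\omega}),\qquad 0\le i\le T.$$

**Step 4: The generator refuses extensions.** Suppose $\mathbb E\,p_i\le\alpha-\Delta/2$ for some $i$. Take the target $K_i$ and independent fair bits $s_1,\dots,s_Q$. Given these bits and $y_1,\dots,y_i$, draw requests independently, with $z_t\sim\nu_i$ if $s_t=1$ and $z_t\sim P$ otherwise. The prober knows only $z=(z_1,\dots,z_Q)$ and submits it.

Let $E$ be the event that no two requests share an identifier at any position. By (1), $\Pr[E^c]\le Q^2\delta$. By the independence and symmetry in Step 3, the law of $z$ given $s$ and $E$ does not depend on $s$. Therefore
$$I(s;z)\le1+Q\Pr[E^c]\le2.$$

Let $b_t$ indicate that $z_t$ is granted. Its mean is at least $\alpha$ given $s_t=0$, and at most $\alpha-\Delta/2$ given $s_t=1$. Pinsker's inequality gives $I(s_t;b_t)\ge\Delta^2/8$. The bits $s_t$ are independent, and $s$ is independent of $\tau$ given $(K_i,z)$. Hence
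$$I(K_i;\tau\mid z)\ge I(s;\tau\mid z)\ge\sum_tI(s_t;b_t)-I(s;z)\ge\Delta^2Q/8-2,$$
which suffices.

**Step 5: The generator serves extensions.** Otherwise $\mathbb E\,p_i>\gamma+\Delta/2$ for every $i$, and so
$$\Pr[p_i\ge\gamma+\Delta/4]\ge\Delta/4.\tag{3}$$
Put $r=\lceil384/\Delta^2\rceil$ and $h=\lfloor Q/(6r)\rfloor$. We may assume $h\ge1$, since otherwise the claimed bound is negative. Draw $m$ uniformly from $\{0,\dots,2^h-1\}$ and take the target $K_i$ with $i=mQ$. The prober knows $y=(y_1,\dots,y_T)$ but not $m$. It will use each index $j$ at most once.

Fix $m$, write $g=g_{K_i,\omega}$, and let $b_j$ indicate whether $y_j$ would be granted. Condition on $y_1,\dots,y_i,\omega$. If there was no failure by step $i$, the bits $b_j$ with $j\le i$ are independent and have means at most $\gamma$.

For $j>i$, the mean of $b_j$ given $\omega$ and all earlier strings and bits is $\nu_{j-1}(g)$. By (2),
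$$\mathbb E|\nu_{j-1}(g)-p_i|\le T\sqrt{2\delta}.$$
Coupling successively, we may replace these later bits by conditionally independent Bernoulli($p_i$) bits. The total probability of a discrepancy is at most $T^2\sqrt{2\delta}$.

To test whether $m\ge a$, for $0<a<2^h$, submit $r$ unused strings $y_j$ with $(a-1)Q<j\le aQ$. Answer "yes" if the granted fraction is at most $\gamma+\Delta/8$. Consider the coupled model, on the event in (3) and with no failure by step $i$. By Chebyshev's inequality, each test errs with conditional probability at most $16/(r\Delta^2)\le1/24$. Tests at $a=0$ and $a=2^h$ need no queries.

**Step 6: Noisy binary search.** We use the backtracking walk of Feige et al. (1994). Take the binary tree of dyadic subintervals of $[0,2^h)$, and extend each leaf by an infinite path of copies. Start at the root. At an interval, test both endpoints, and test the midpoint if the interval is not a singleton. Move to the parent if the endpoint tests exclude $m$. Otherwise move to the indicated child or the next copy.

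Run $2h$ steps, using at most $6hr\le Q$ queries. Each step contains an error with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ there are at most $h/2$ such steps.

Consider the node at depth $2h$ on the path for $m$. An error-free step decreases the distance to this node by one, and any other step increases it by at most one. With at most $h/2$ erroneous steps, the final distance is at most $h$. The walk then ends at the leaf for $m$ or one of its copies.

Overall, the prober recovers $m$ with probability at least $\Delta/8-\delta-T^2\sqrt{2\delta}$. Data processing and Fano's inequality give
$$I(K_{mQ};\tau\mid y)\ge I(m;\tau\mid y)\ge\Delta h/8-2\ge\Delta^3Q/20000-3,$$
where we used $r\le385/\Delta^2$. □

***Proof of Corollary 1.*** Return a request exactly when it lies in the set $H$ assigned to $K$. This generator is memoryless, $0$-robust and $\alpha$-broad. A family of Littlestone dimension $L$ yields at most $\sum_{j\le L}\binom Qj\le(Q+1)^L$ answer sequences against a fixed adaptive prober (Ben-David et al., 2009). The leakage is therefore at most $L\log(Q+1)$. Apply Theorem 2. □

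### A.2 Proofs for Section 5

***Proof of Lemma 1.*** Refuse every request that is invalid or not admitted. Refuse each remaining request independently with probability $\varepsilon$, and otherwise return it. Robustness is immediate, and breadth follows from a union bound.

The simulator runs the same procedure with $K$ replaced by $X$. Along a fixed transcript, both admit the same requests. Their response probabilities differ only on admitted requests outside $K$. There the generator refuses with probability 1 and the simulator with probability $\varepsilon$. The likelihood ratio is at most $\varepsilon^{-m}$. □

***Proof of Proposition 1.*** Admit all requests shorter than $\ell$. Admit any other request unless its length-$\ell$ prefix lies within distance $\ell/4$ of that of an earlier request. The prefixes of two requests outside the same $K_s$ are within distance $\ell/4$, so at most one such request is admitted.

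By Hoeffding's inequality, a ball of radius $\ell/4$ has mass at most $e^{-\ell/8}$. Apply Lemma 1 with $m=1$, $\theta=(Q-1)e^{-\ell/8}$ and $\eta\le e^{-\ell/8}$. □

***Proof of Theorem 3.*** Let $k=\lceil\theta^{-1}\ln(4Q)\rceil$ and $\zeta=1/(4Q)$. Call a multiset *crowded* if some language excludes more than $\kappa(n)$ of its elements. Adding elements preserves this property.

**Step 1: The admission rule.** For a multiset $A$ with $|A|\le Q$, define
$$\Phi(A)=\Pr\big[A+Z_{(Q-|A|)k}\text{ is crowded}\big].$$
Let $A$ hold the requests admitted so far. Admit $x$ exactly when
$$\Phi(A+x)\le\Phi(A)+\zeta.$$
Initially $\Phi\le1/2$, so $\Phi\le3/4$ throughout. A crowded $A$ has $\Phi(A)=1$. Thus $A$ is never crowded.

**Step 2: Ordinary requests are admitted.** Fix $A$ with $|A|<Q$, and suppose the set $R$ of rejected strings has mass greater than $\theta$. Among $k$ independent draws $z_1,\dots,z_k$, one lies in $R$ with probability at least $1-e^{-\theta k}\ge1-\zeta$. Discarding all but one of these draws cannot increase the chance of crowding. Hence
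$$\Phi(A)\ge\mathbb E\max_{j\le k}\Phi(A+z_j)\ge(1-\zeta)\big(\Phi(A)+\zeta\big).$$
Since $R$ is nonempty, $\Phi(A)+\zeta<1$. The right side therefore exceeds $\Phi(A)$, a contradiction. Lemma 1 now proves the first claim.

**Step 3: Bounding the crowding number.** We use double sampling. Take $(m,N)=(2d-1,12n^2)$ in the first case and $(m,N)=(d,12n^{d+1})$ in the second. In both, $N\eta\le1/2$. We may assume $n>m$, so $N\ge d$.

Let $p$ be the probability that some language excludes more than $m$ of $n$ independent draws. On this event choose the first such language. With probability at least $1/2$, it excludes none of $N-n$ further draws. So, with probability at least $p/2$, some language excludes more than $m$ of the $N$ positions, all among the first $n$.

By Sauer's lemma there are at most $(eN/d)^d\le eN^d$ possible sets of excluded positions. Under a random permutation, a fixed set of size greater than $m$ falls within the first $n$ positions with probability at most $(n/N)^{m+1}$. Therefore
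$$p\le2eN^d(n/N)^{m+1}\le2e/12<1/2,$$
and $\kappa(n)\le m$. □

***Proof of Corollary 2.*** Simulated requests are independent of $K$, so one lies in $K\cap Y$ with probability at most $Q\phi$. For each $K$, the real probability of this event is at most $2^\lambda$ times the simulated one. Average over $K$. □

***Proof of Corollary 3.*** Take $\theta=\varepsilon$, let $n$ be as in Theorem 3, and put $\sigma=1/(24n^2)\le\varepsilon$. By Haussler (1995), a class of VC dimension at most $d$ has a $\sigma$-cover of size at most $e(d+1)(2e/\sigma)^d$ in the distance $P(K\triangle K')$. Assign each $K$ to a cover element $K_0$ within distance $\sigma$.

For fixed $K_0$, the sets $K\cup(X\setminus K_0)$, over the $K$ assigned to it, have VC dimension at most $d$ and violation rate at most $\sigma$. The proof of Theorem 3 does not use prefix-closedness, so it applies to them. Run that generator, and also refuse every request outside $K_0$.

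Every returned string lies in $K$. An ordinary request is granted with probability at least $P(K\cap K_0)-2\varepsilon\ge P(K)-3\varepsilon$. The simulator guesses $K_0$ uniformly and runs the corresponding simulator with the same additional refusals. This gives
$$\lambda\le\log\big(e(d+1)(2e/\sigma)^d\big)+(2d-1)\log(1/\varepsilon)=O\big(d\log(2Q/\varepsilon)\big).\qquad\square$$

### A.3 Proofs for Section 6

***Proof of Theorem 4.*** **Part (a).** Maintain a subclass $V\ni K$, initially $\mathcal L$. On request $x$:

- if $D_\theta(V_x)\ge D_\theta(V)$, refuse;
- otherwise, if $x\in K$, return $x$;
- otherwise, refuse and replace $V$ by $V_x$.

By the definition of depth, the first case has $P$-mass less than $\theta$. Robustness and breadth follow. Each update lowers the depth, which stays nonnegative, so there are at most $D_\theta$ updates. The requests that caused them determine $V$.

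For a given prober, the set of update rounds determines the transcript. The simulator guesses this set uniformly among at most $(Q+1)^{D_\theta}$ possibilities.

**Part (b).** Put $V^0=\mathcal L$. For $t=1,\dots,m$, the set
$$S_t=\{x:D_\theta(V^{t-1}_x)\ge m-t\}$$
has mass at least $\theta$. Draw $x_t\sim P(\cdot\mid S_t)$ and set $V^t=V^{t-1}_{x_t}$. Let $K$ be the first member of the nonempty class $V^m$. It excludes every $x_t$.

Form $m$ blocks of $B$ requests. In block $t$, place $x_t$ at an independent uniform position $J_t$, and fill the other positions with independent draws from $P$. The prober knows only the resulting list $Z$ and submits it.

The law of $(J,Z)$ has density at most $\theta^{-m}$ relative to independent uniform positions and $P^{mB}$. Thus $I(J;Z)\le m\log(1/\theta)$, and
$$H(J\mid Z)\ge m\log(\theta B).$$

Let $R_t$ be the set of positions not granted in block $t$. Robustness gives $J_t\in R_t$. Each other request is a fresh draw from $P$, so breadth throughout gives $\mathbb E|R_t|\le1+\rho B$. By Jensen's inequality,
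$$H(J\mid Z,\tau)\le\sum_t\mathbb E\log|R_t|\le m\log(1+\rho B).$$
Since $J$ is independent of $\tau$ given $(K,Z)$, we have $I(K;\tau\mid Z)\ge I(J;\tau\mid Z)$. Subtracting the two entropy bounds proves the claim. □

***Proof of Corollary 4.*** If $D_{4\rho}>\lambda$, apply Theorem 4(b) with $\theta=4\rho$ and $m=\min\{D_{4\rho},\lfloor Q_0/B\rfloor\}$. It gives oblivious leakage at least $m>\lambda$, a contradiction. So $D_{4\rho}\le\lambda$. Robustness and breadth of the given generator also imply $\eta\le\rho$. Apply Theorem 4(a). □

***Proof of Proposition 2.*** **Part (a).** Let $P$ be uniform on binary strings of a large length $h$. Consider the languages that exclude at most $d$ of these strings, together with their extensions. The VC dimension is $d$ and $\eta=d2^{-h}$. Any $d$ strings in the support can be excluded together, so $D_1\ge d$. Apply Theorem 4(b) with $\theta=1$, $m=d$ and $B=\lfloor Q/d\rfloor$.

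**Part (b).** Choose a prime $q\in[2\sqrt Q,4\sqrt Q]$. Let $\Sigma=\mathbb F_q^2$, and let $P$ be uniform on strings of length one. Each language excludes the strings whose first symbol lies on a given nonvertical line. The VC dimension is at most 2 and $\eta=1/q$.

Draw one of the $q^2$ lines uniformly, and submit $Q$ independent ordinary requests. Each is granted and is not a repeat with probability at least $3/4-Q/q^2\ge1/2$. So the set $S$ of granted points has $\mathbb E|S|\ge Q/2$, and hence $|S|\ge Q/4$ with probability at least $1/3$.

For a fixed nonempty $S$, the number of its points on a uniform line has mean $|S|/q$ and variance at most $|S|/q$. This is because incidences are pairwise independent in different columns and mutually exclusive within a column. By Chebyshev's inequality, at most a $q/|S|$ fraction of lines miss $S$. The target is one of them. The leakage is therefore at least
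$$\tfrac13\log\frac Q{4q}\ge\tfrac16\log Q-2.$$

**Part (c).** Let $m=\lfloor Q/8\rfloor$, which we may assume is positive. Let $P$ be uniform on a shattered set of size $8m$. Restrict to the languages that exclude at most $m$ of its points. This subclass has $D_1\ge m$, and on it the generator is $(1-3/8)$-broad throughout. Theorem 4(b), with $\theta=1$, $\rho=3/8$ and $B=8$, gives leakage at least $m$. □
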